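# Dense Projections of Sparse Hypergraph Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gamma-process priors for $K$-way interaction data are used because the fraction of possible interactions they generate tends to zero. We show that for $K\ge3$ this sparsity is lost as soon as one mode is ignored. In the three-way process with one component, one eighth of all pairs of active users and items interact in the limit. We then determine how much another prior can help, among sums of $R$ products of completely random measures with finite first and second moments. For $R=1$ and a Lévy measure common to all modes, we find the smallest possible upper limit of the density of a projection at each polylogarithmic sparsity rate. The Gamma process attains it at its own rate. A polylogarithmic rate is compatible with all pairwise projections being sparse if and only if $R\ge K$. Finally, in every sparse process of this class, along a sequence of sizes, some projection onto $s$ modes has density at least the sparsity ratio to the power $(s-1)/(K-1)+o(1)$. This exponent is optimal and improves on the exponent $s/K$ from Shearer's inequality.

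## 1. Introduction

A record of high-order interactions contains records of lower order. A list of (*user*, *item*, *page*) purchases, for example, also tells us who bought what. That user–item matrix is typically very sparse, and a prior meant to capture the sparsity of the triples ought to be able to reproduce this.

Wang et al. (2022) base their embedding method NESH on the sparse tensor process of Tillinghast and Zhe (2021). Their main theoretical result is a two-sided bound on its sparsity ratio, with an upper bound of order $(\log\alpha)^{-K}$ at size $\alpha$. The guarantee concerns only the full $K$-way array. We ask whether it extends to projections, either for their prior or for another prior of the same form with a comparable rate. Throughout, $K\ge3$ and the Lévy measures have finite first and second moments. Our contributions are as follows.

- **Exact densities.** The guarantee does not extend. Every proper projection of the Gamma-process hypergraph has a positive limiting density, which we compute. We also compute it for the merged stick-breaking model used in NESH, with $\alpha^{K+o(1)}$ draws.
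- **Lower bounds.** If the sparsity ratio is at least a fixed negative power of $\log\alpha$ and there are fewer components than modes, some pairwise projection is dense along a sequence of sizes. For one component and a common Lévy measure we obtain the best constant. For arbitrary rates and any number of components we obtain the best exponent. No regular variation is assumed.
- **Constructions.** We give priors that attain this constant and this exponent. We also show that all projections onto two or more modes can be made sparse in two ways: with $K$ components at the original rate, or with one component and a ratio that decays only slightly faster than every power of $\log\alpha$.

## 2. Background

The sparse tensor process (STP) draws independent Gamma processes $W_{k,r}^\alpha$ on $[0,\alpha]$ with Lévy measure $w^{-1}e^{-w}dw$, for modes $k\in[K]=\{1,\dots,K\}$ and components $r\in[R]$. Its edges are the distinct points of a Poisson process with mean measure
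$$\sum_{r=1}^R W^\alpha_{1,r}\times\cdots\times W^\alpha_{K,r}.\tag{1}$$
A node is *active* if it lies in an edge. With $N^\alpha$ edges and $D_k^\alpha$ active nodes in mode $k$, the *sparsity ratio* is $\rho^\alpha=N^\alpha/\prod_kD_k^\alpha$. Tillinghast and Zhe (2021) proved that $\rho^\alpha\to0$. Lemma 3.2 of Wang et al. (2022) places it, with high probability, between $e^{-O((\log\alpha)^{1/K})}$ and $O((\log\alpha)^{-K})$.

For inference, NESH uses a *merged model*. It draws independent $v^k_{rj}\sim\mathrm{Beta}(1,\alpha)$ and sets $\omega^k_{rj}=v^k_{rj}\prod_{l<j}(1-v^k_{rl})$. It then samples $n$ tuples independently, giving $(i_1,\dots,i_K)$ probability $R^{-1}\sum_r\prod_k\omega^k_{ri_k}$. Since (1) has total mass about $R\alpha^K$, the corresponding sample size is $n=\alpha^{K+o(1)}$.

## 3. Model

### 3.1 Hypergraph Processes and Their Projections

We allow general Lévy measures, and we allow a node to belong to several components. For each mode $k$, let $\nu_k$ be a measure on $[0,\infty)^R\setminus\{0\}$. Writing $|w|=\max_rw_r$, we assume that
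$$m_{kr}:=\int w_r\,\nu_k(dw)\in(0,\infty)\quad\text{for all }r,\qquad\int|w|^2\,\nu_k(dw)<\infty.\tag{2}$$
The nodes $(\theta^k_i,w^k_i)$ of mode $k$ form a Poisson process with intensity $d\theta\,\nu_k(dw)$, $\theta\ge0$, independently across modes. Given the nodes, each tuple $(i_1,\dots,i_K)$ independently receives a Poisson number of events with mean $\sum_r\prod_kw^k_{i_kr}$. The edge set $\mathcal E^\alpha$ consists of the tuples with at least one event whose locations $\theta$ are all at most $\alpha$.

We call this a *process of rank $R$*. The STP is the case where $\nu_k$ places the Gamma Lévy measure on each coordinate axis.

For nonempty $S\subseteq[K]$, the *projection* onto $S$ is the set of tuples $(i_k)_{k\in S}$ that extend to an edge in $\mathcal E^\alpha$. Let $N_S^\alpha$ be its size. A *block* is a product $\prod_{k\in S}A_k$ of node sets that is contained in the projection. Define
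$$\rho_S^\alpha=\frac{N_S^\alpha}{\prod_{k\in S}D_k^\alpha},\qquad B_S^\alpha=\max_{\text{blocks}}\ \prod_{k\in S}\frac{|A_k|}{D_k^\alpha}.$$
Then $B_S^\alpha\le\rho_S^\alpha$, and $\rho^\alpha_{S'}\le\rho^\alpha_S$ whenever $S\subseteq S'$. A projection is *sparse* if $\rho_S^\alpha\to0$.

The *order* of a process is
$$\beta=\frac1K\liminf_{\alpha\to\infty}\frac{\log(1/\rho^\alpha)}{\log\log\alpha}\in[0,\infty].$$
It is almost surely constant, by Lemma A.1. A ratio $\rho^\alpha\asymp(\log\alpha)^{-K\beta}$ has order $\beta$, and the STP has order $1$ (Appendix C).

### 3.2 Theoretical Analysis of Sparsity

For any $K$-partite hypergraph, Shearer's inequality (Chung et al., 1986) gives $N^{\binom{K-1}{s-1}}\le\prod_{|S|=s}N_S$. Hence
$$\max_{|S|=s}\rho_S\ge\rho^{\,s/K}.\tag{3}$$
This bound tends to zero with $\rho$, so it leaves room for sparse projections. The results below improve on it for the processes of Section 3.1.

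Unless stated otherwise, $2\le s\le K-1$, the set $S$ has $s$ elements, and limits are almost sure as $\alpha\to\infty$. Put
$$a=\frac{K-s}{K-1},\qquad d_s(\beta)=a^{s\beta}\,\frac{\Gamma(1+\beta)^s}{\Gamma(1+s\beta)}.$$

**Theorem 3.1 (The Gamma process).**

(i) *In the STP with $R$ components, $\rho_S^\alpha\to R^{1-s}a^s/s!$ and $B_S^\alpha\to(a/(sR))^s$.*

(ii) *In the merged model with any fixed $R$ and $n=\alpha^{K+o(1)}$ draws, $\rho_S^\alpha\to a^s/s!$ in probability.*

For $K=3$ and $R=1$, the user–item graph of the STP has limiting density $1/8$. Moreover, nearly a quarter of the active users each interact with every one of nearly a quarter of the active items.

**Theorem 3.2 (Best constants at rank one).** *Consider a process of rank one and order $\beta<\infty$.*

(i) *If $\nu_1=\dots=\nu_K$, then $\limsup\rho_S^\alpha\ge d_s(\beta)$ for every $S$.*

(ii) *For arbitrary $\nu_1,\dots,\nu_K$, we have $\limsup\max_{|S|=s}B_S^\alpha\ge(a/s)^{s\beta}$.*

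Since $d_s(1)=a^s/s!$, the Gamma process is extremal for both bounds among processes of order one.

**Theorem 3.3 (Higher rank).** *Consider a process of rank $R$ and order $\beta<\infty$. If $s\le\lceil K/R\rceil$, then*
$$\limsup\max_{|S|=s}B_S^\alpha\ge R^{-s}(a/s)^{K\beta}>0.$$
*In particular, if $R<K$, some pairwise projection is not sparse.*

If $\rho^\alpha\sim c(\log\alpha)^{-K\beta}$ for some $c>0$, Theorems 3.2 and 3.3 hold with $\liminf$ in place of $\limsup$.

**Theorem 3.4 (Best exponent at any rate).** *For a process of any rank with $\rho^\alpha\to0$,*
$$\liminf_{\alpha\to\infty}\frac{\log\max_{|S|=s}\rho^\alpha_S}{\log\rho^\alpha}\le\frac{s-1}{K-1}.$$

As $(s-1)/(K-1)<s/K$, this improves the exponent in (3).

*Proof sketch.* A node is typically active once its weight exceeds $\alpha^{-(K-1)}$. Summing out $K-s$ modes multiplies the rate of an $s$-tuple by about $\alpha^{K-s}$. So nodes whose weight in one component is somewhat above $\alpha^{-(K-s)/s}$ form a block. The logarithms of these two thresholds differ only by the factor $a/s$. Finite order means that, along some sequence, the number of nodes above a threshold grows at most polynomially in the logarithm of that threshold. We pass to Pólya peaks of this count, where all smaller scales can be compared with an exact power law at once. This gives the sharp constants, and the pigeonhole principle handles several components. Complete proofs are in the Appendix.

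## 4. Constructions

For $\beta>0$, define
$$\nu^{(\beta)}(dw)=\beta\,(\log(1/w))^{\beta-1}\,w^{-1}dw,\qquad0<w<1.$$

**Theorem 4.1.**

(i) *The rank-one process with all $\nu_k=\nu^{(\beta)}$ has order $\beta$. It satisfies $\rho_S^\alpha\to d_s(\beta)$ and $B_S^\alpha\to(a/s)^{s\beta}$.*

(ii) *Split $[K]$ into possibly empty sets $P_1,\dots,P_R$ of size at most $\lceil K/R\rceil$. In (1), keep the Gamma process $W_{k,r}$ when $k\in P_r$, and otherwise replace it by a unit-rate Poisson counting measure. Then $\rho^\alpha\asymp(\log\alpha)^{-K}$ and*
$$\rho_S^\alpha\asymp(\log\alpha)^{-(s-\max_r|S\cap P_r|)}.$$
*Hence every projection onto more than $\lceil K/R\rceil$ modes is sparse.*

(iii) *Let $f\ge1$ satisfy $\log f(\alpha)/\log\log\alpha\to\infty$. There is a rank-one process with a common Lévy measure such that $f(\alpha)\rho^\alpha\to\infty$ and every projection onto at least two modes is sparse.*

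(iv) *Let $0<\sigma<1$. The rank-one process with all $\nu_k(dw)=w^{-1-\sigma}e^{-w}dw$ satisfies $\rho^\alpha\to0$ and $\log\rho_S^\alpha/\log\rho^\alpha\to(s-1)/(K-1)$.*

Parts (i) and (iv) show that Theorems 3.2 and 3.4 are sharp. Parts (ii) and (iii) show that Theorem 3.3 extends neither to larger $s$ nor to any faster rate. In particular, a process of rank $R$ and finite order with all pairwise projections sparse exists exactly when $R\ge K$.

## 5. Related Work

Caron and Fox (2017) built sparse graphs from completely random measures, and Todeschini et al. (2020) gave the nodes vectors of weights, as we do in Section 3.1. Tillinghast and Zhe (2021) and Tillinghast et al. (2022) carried the construction to tensors. Wang et al. (2022) added quantitative bounds. The sparsity results of these tensor papers concern the full array.

For graphs, Veitch and Roy (2015) computed expected node and edge counts. Caron et al. (2023) obtained almost sure asymptotics under regular variation. Our Lemma A.1 follows their method of second moments and monotonicity. A graph has no projection between its nodes and its edges, so the present question first arises at $K=3$.

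The closest precedent for Theorem 3.1 is due to Janson (2018, Section 8). He shows that edge-exchangeable graphs with geometrically decaying weights are dense and converge to the half graphon. The simplex behind our constant $1/s!$ is the same phenomenon. Here it appears inside a sparse model, and Theorems 3.2 and 3.3 show when it is unavoidable. Eriksson (2025) characterizes when edge-exchangeable graphs are eventually essentially complete. Bresler et al. (2025) study projections of Erdős–Rényi hypergraphs, with the different aim of recovering the hyperedges.

Pólya peaks are a classical tool from the theory of entire functions; see Drasin and Shea (1972). We use only an elementary one-sided version.

## 6. Numerical Values

The table evaluates Theorem 3.1 for pairs of modes and $R=1$. The densities also apply to the merged model with any fixed $R$.

| $K$ | Limiting density of a pair of modes | Fraction of each mode in a largest block |
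|---|---|---|
| 3 | $1/8$ | $1/4$ |
| 4 | $2/9$ | $1/3$ |
| 5 | $9/32$ | $3/8$ |

For scale, the five-way *Taobao* data of Wang et al. (2022) have 980 users, 631 items and 16,609 distinct interactions. Their user–item density is therefore below $2.7\%$, against the limit $9/32\approx28\%$. This compares a finite data set with a limit, so it is only indicative.

## 7. Conclusion

The sparsity of the Gamma-process hypergraph does not survive projection. Under (2), making all pairwise projections sparse requires either at least as many components as modes or a ratio that decays faster than every power of $\log\alpha$. Each option can be realized.

We have not determined the best constant for $\rho_S^\alpha$ when the modes have different Lévy measures, or the best constant in Theorem 3.3. Lévy measures that violate (2) are not covered.

## Appendix

Section A reduces the random counts to integrals, Section B proves the lower bounds, and Section C treats the specific priors. Positive constants $c,C$ may depend on the process and on fixed parameters, and may change from line to line.

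## A. Counting tuples and blocks

Let $h(z)=1-e^{-z}$. This function is increasing and subadditive, and for $\lambda,z\ge0$,
$$\min(1,\lambda)h(z)\le h(\lambda z)\le\max(1,\lambda)h(z),\qquad\tfrac12\min(1,z)\le h(z)\le\min(1,z).\tag{4}$$
For nonempty $S\subseteq[K]$, let $\nu_S=\bigotimes_{k\in S}\nu_k$ and
$$\ell_S(w)=\sum_r\prod_{k\notin S}m_{kr}\prod_{k\in S}w^k_r,\qquad\Psi_S(t)=\int h(t\,\ell_S(w))\,\nu_S(dw).$$
By (2), $\Psi_S$ is continuous and $0<\Psi_S(t)\le Ct$ for $t>0$.

Fix $\delta\in(0,1]$ such that $\nu_k(w_r\ge\delta)\ge\delta$ for all $k,r$. Let $T_{kr}^\alpha=\sum_{\theta_i^k\le\alpha}w^k_{ir}$. The strong law of large numbers gives $T^\alpha_{kr}\sim m_{kr}\alpha$.

**Lemma A.1.** *For every nonempty $S\subseteq[K]$, with $s=|S|$, almost surely $N_S^\alpha\sim e(\alpha):=\alpha^s\Psi_S(\alpha^{K-s})$.*

*Proof.* Let $\alpha\ge1$ and $t=\alpha^{K-s}$. Let $U$ be the sum of $h(t\ell_S)$ over all $S$-tuples of nodes located in $[0,\alpha]$. Then $\mathbb EU=e(\alpha)$.

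**Analysis of $U$.** Sort pairs of tuples by the set $A$ of modes in which they share a node. The Mecke formula gives
$$\operatorname{Var}U=\sum_{\emptyset\ne A\subseteq S}\alpha^{2s-|A|}\int g_A^2\,d\nu_A,\qquad g_A=\int h(t\ell_S)\,d\nu_{S\setminus A}.$$
Define
$$\gamma_{A,r}=\int h\Big(t\prod_{k\notin S}m_{kr}\prod_{k\in S\setminus A}w^k_r\Big)\,d\nu_{S\setminus A}.$$
Restrict the integral defining $\Psi_S(t)$ to the set where $w_r^k\ge\delta$ for all $k\in A$. By (4), this gives $\Psi_S(t)\ge\delta^{2|A|}\gamma_{A,r}$. With $p=\prod_{k\in A}|w^k|$, subadditivity and (4) then give
$$g_A\le\max(1,p)\sum_r\gamma_{A,r}\le C\max(1,p)\,\Psi_S(t).$$
Splitting according to whether $p\le1$, and using (2),
$$\int g_A^2\,d\nu_A\le C\Psi_S(t)\int g_A\,d\nu_A+C\Psi_S(t)^2\int p^2\,d\nu_A\le C\Psi_S(t)^2.$$
The constants do not depend on $t$, so $\operatorname{Var}U\le Ce(\alpha)^2/\alpha$. By Chebyshev's inequality and Borel–Cantelli, $U\sim e(\alpha)$ along $\alpha=j^2$.

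**Analysis of $N_S^\alpha$.** Given the nodes, $N_S^\alpha$ is a sum of independent Bernoulli variables. Its conditional mean $\Lambda$ is obtained from $U$ by replacing $\alpha m_{kr}$ with $T_{kr}^\alpha$ for $k\notin S$. Hence $\Lambda/U\to1$ by (4). The conditional variance is at most $\Lambda$, so
$$\mathbb P\big(|N_S^\alpha-\Lambda|>\varepsilon e(\alpha),\ \Lambda\le2e(\alpha)\big)\le\frac2{\varepsilon^2e(\alpha)}\le\frac C{\varepsilon^2\alpha}.$$
Thus $N_S^\alpha\sim e(\alpha)$ along $\alpha=j^2$. Both sides are nondecreasing in $\alpha$, and $e(\lambda\alpha)\le\lambda^Ke(\alpha)$ for $\lambda\ge1$. The relation therefore extends to all real $\alpha$. ∎

From now on, write
$$x=(K-1)\log\alpha,\qquad G_k(x)=\Psi_{\{k\}}(e^x),\qquad G=\prod_{k=1}^KG_k.$$
Since $\alpha^{K-s}=e^{ax}$, Lemma A.1 gives
$$D_k^\alpha\sim\alpha G_k(x),\qquad\rho_S^\alpha\sim\frac{\Psi_S(e^{ax})}{\prod_{k\in S}G_k(x)},\qquad\rho^\alpha\sim\frac{\Psi_{[K]}(1)}{G(x)}.\tag{5}$$
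In particular, $K\beta=\liminf_{x\to\infty}\log G(x)/\log x$.

We also need the tail counts $F_{kr}(y)=\nu_k(w_r\ge e^{-y})$ and $F_k(y)=\nu_k(|w|\ge e^{-y})$.

**Lemma A.2.** *Fix $r$ and $u>0$. Let $A_k^\alpha$ be the set of mode-$k$ nodes with $\theta\le\alpha$ and $w_r\ge e^{-ux}$. Almost surely, $|A_k^\alpha|\sim\alpha F_{kr}(ux)$. If $u<a/s$, then almost surely $\prod_{k\in S}A_k^\alpha$ is a block for all large $\alpha$, and so*
$$B_S^\alpha\ge(1-o(1))\prod_{k\in S}\frac{F_{kr}(ux)}{G_k(x)}.\tag{6}$$

*Proof.* The regions defining $A_k^\alpha$ increase with $\alpha$. So the process $|A_k^\alpha|$ has the law of a unit-rate Poisson process read at time $\alpha F_{kr}(ux)$. This time tends to infinity, and the strong law gives the first claim.

For the second claim, condition on the nodes and let $j$ be a large integer. The number of tuples in $\prod_{k\in S}A_k^{j+1}$ is at most $\prod_{k\in S}\big(T_{kr}^{j+1}(j+1)^{u(K-1)}\big)$, which is polynomial in $j$. The extensions of any one such tuple by nodes located in $[0,j]$ have total rate at least
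$$(j+1)^{-us(K-1)}\prod_{k\notin S}T^j_{kr}\ge j^\eta$$
for some $\eta>0$, because $us(K-1)<K-s$.

By a union bound and Borel–Cantelli, for all large $j$ every such tuple has an extension of this kind that receives an event. For $\alpha\in[j,j+1]$ and a tuple in $\prod_{k\in S}A_k^\alpha$, that extension belongs to $\mathcal E^\alpha$. Now (6) follows from (5). ∎

**Lemma A.3.** *For all $y\le z$, we have $F_k(z)\le CG_k(z)$ and $G_k(y)\le F_k(z)+Ce^{y-z}G_k(z)$.*

*Proof.* Write $\ell=\ell_{\{k\}}(w)$, so that $c|w|\le\ell\le C|w|$. Where $|w|\ge e^{-z}$, we have $h(e^z\ell)\ge h(c)$ and $h(e^y\ell)\le1$. Elsewhere $e^z\ell\le C$, and so $h(e^y\ell)\le e^{y-z}e^z\ell\le Ce^{y-z}h(e^z\ell)$. Integrating gives both claims. ∎

## B. Lower bounds

**Lemma B.1 (One-sided Pólya peaks).** *Let $L$ be continuous and positive on $[x_0,\infty)$, where $x_0>0$, and suppose $\liminf_{x\to\infty}L(x)/x^p=0$. Then there are $x_n\to\infty$ such that $L(vx_n)\ge v^pL(x_n)$ for all $v\in[x_0/x_n,1]$.*

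*Proof.* Let $x_n$ minimize $L(x)/x^p$ on $[x_0,n]$. The minima tend to zero, so $x_n\to\infty$. The inequality restates minimality. ∎

Suppose the order $\beta$ is finite, and fix $b>\beta$. Apply Lemma B.1 to $G$ with $p=Kb$. This gives a deterministic sequence $x_n$, with corresponding sizes $\alpha_n=e^{x_n/(K-1)}$.

Fix $0<v<u\le1$ and put $q_{k,n}=G_k(vx_n)/G_k(x_n)\in(0,1]$. For large $n$,
$$\prod_{k=1}^Kq_{k,n}\ge v^{Kb},\qquad\frac{F_k(ux_n)}{G_k(x_n)}\ge q_{k,n}-Ce^{-(u-v)x_n}.\tag{7}$$
The second inequality is Lemma A.3 with $y=vx_n$ and $z=ux_n$, together with the monotonicity of $G_k$.

**Proof of Theorem 3.2(i).** All the $G_k$ coincide, so $q_{1,n}\ge v^b$. Letting $v\uparrow u$ in (7) gives
$$\liminf_n\frac{F_1(ux_n)}{G_1(x_n)}\ge u^b\qquad(0<u\le1).\tag{8}$$
For $p>0$, let $Q(p)=\inf\{y:F_1(y)\ge p\}$, with $\inf\emptyset=\infty$. The map $p\mapsto e^{-Q(p)}$ carries Lebesgue measure to $\nu_1$, apart from possible mass at $0$. With $m=m_{11}$, it follows that
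$$\frac{\Psi_S(e^{ax})}{G_1(x)^s}=\int_{(0,\infty)^s}h\Big(m^{K-s}\exp\Big[ax-\sum_{k=1}^sQ\big(p_kG_1(x)\big)\Big]\Big)\,dp.$$

By (8), $\limsup_nQ(pG_1(x_n))/x_n\le p^{1/b}$ for $0<p<1$. So along $x_n$, the integrand tends to $1$ at every point with $\sum_kp_k^{1/b}<a$. Fatou's lemma, (5) and Dirichlet's integral give
$$\liminf_n\rho_S^{\alpha_n}\ge\operatorname{vol}\Big\{p\in(0,\infty)^s:\sum_kp_k^{1/b}<a\Big\}=d_s(b).$$
Let $b\downarrow\beta$. ∎

**Proof of Theorem 3.2(ii).** Take $v<u<a/s$. Let $S_n$ consist of the $s$ modes with the largest $q_{k,n}$. By (7), $\prod_{k\in S_n}q_{k,n}\ge v^{sb}$.

Here $F_k=F_{k1}$, and (6) holds simultaneously for the finitely many sets $S$. Hence $B_{S_n}^{\alpha_n}\ge v^{sb}-o(1)$. Let $v\uparrow a/s$ and $b\downarrow\beta$, using countably many choices of $(u,v,b)$. ∎

**Proof of Theorem 3.3.** Again take $v<u<a/s$. Since $F_k\le\sum_rF_{kr}$, for each $n$ each mode $k$ has a component $r(k)$ with $F_{k,r(k)}(ux_n)\ge F_k(ux_n)/R$.

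At least $\lceil K/R\rceil\ge s$ modes have the same $r(k)$. Let $S_n$ consist of $s$ of them. As every $q_{k,n}\le1$, (6) and (7) give
$$B_{S_n}^{\alpha_n}\ge R^{-s}\prod_{k\in S_n}q_{k,n}-o(1)\ge R^{-s}v^{Kb}-o(1).$$
Pass to the limit in $v$ and $b$ as before. ∎

If $\rho^\alpha\sim c(\log\alpha)^{-K\beta}$, then (5) gives $G(vx)/G(x)\to v^{K\beta}>v^{Kb}$. In that case (7) holds along every sequence $x_n\to\infty$. This proves the statement about lower limits after Theorem 3.3.

**Proof of Theorem 3.4.** Fix $k\in S$ and $r$. Restricting the other modes of $S$ to $w_r\ge\delta$ and using (4) gives $\Psi_S(t)\ge c\int h(tw_r)\,\nu_k(dw)$. Subadditivity gives $\Psi_{\{k\}}(t)\le C\sum_r\int h(tw_r)\,\nu_k(dw)$. Therefore
$$\Psi_S(e^{ax})\ge c\max_{k\in S}G_k(ax)\ge c\prod_{k\in S}G_k(ax)^{1/s}.\tag{9}$$
Insert this in (5) and take the geometric mean over all $S$ of size $s$. Each mode lies in a fraction $s/K$ of these sets, so for large $\alpha$,
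$$\max_{|S|=s}\rho_S^\alpha\ge c\,G(ax)^{1/K}\,G(x)^{-s/K}.$$

Let $L=\log G$. By (5), $\log(1/\rho^\alpha)=L(x)+O(1)$, so $L\to\infty$. Also $L(x)\le Kx+C$. Thus Lemma B.1 applies to $L$ with any $p>1$. Along the resulting sequence,
$$-\log\max_{|S|=s}\rho_S^{\alpha_n}\le\frac{s-a^p}K\,L(x_n)+C.$$
Divide by $\log(1/\rho^{\alpha_n})$, and let $n\to\infty$ and then $p\downarrow1$. The result follows because $(s-a)/K=(s-1)/(K-1)$. ∎

## C. Gamma processes and the constructions

We use Karamata's Tauberian theorem (Feller, 1971, Section XIII.5) in the following form. Let $V\ge0$ be nondecreasing on $[0,\infty)$, and let $p\ge0$ and $c>0$. If $\lambda\int_0^\infty e^{-\lambda y}V(y)\,dy\sim c\lambda^{-p}$ as $\lambda\downarrow0$, then $V(y)\sim cy^p/\Gamma(1+p)$ as $y\to\infty$.

**Lemma C.1.** *Let $R=1$. Suppose that $\int w^\lambda\nu_k(dw)\sim\Gamma(1+\beta_k)\lambda^{-\beta_k}$ as $\lambda\downarrow0$, where $\beta_k\ge0$. For nonempty $S$, put $\beta_S=\sum_{k\in S}\beta_k$. Then*
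$$\Psi_S(e^y)\sim\frac{\prod_{k\in S}\Gamma(1+\beta_k)}{\Gamma(1+\beta_S)}\,y^{\beta_S}\qquad(y\to\infty).$$

*Proof.* For $0<\lambda<1$, we have $\lambda\int_0^\infty h(tz)t^{-\lambda-1}dt=\Gamma(1-\lambda)z^\lambda$. By Tonelli's theorem,
$$\lambda\int_{-\infty}^\infty e^{-\lambda y}\Psi_S(e^y)\,dy=\Gamma(1-\lambda)\prod_{k\notin S}m_{k1}^\lambda\prod_{k\in S}\int w^\lambda\nu_k(dw).$$
The range $y<0$ contributes $O(\lambda)$, since $\Psi_S(t)\le Ct$. Now apply Karamata's theorem. ∎

The hypothesis holds in the three cases we need:

- for $\nu^{(\beta)}$, with $\beta_k=\beta$ and equality for all $\lambda>0$;
- for the Gamma Lévy measure, with $\beta_k=1$, since the integral is $\Gamma(\lambda)$;
- for the unit mass at $1$, with $\beta_k=0$.

For the rank-one Gamma process, Frullani's integral gives $\Psi_{\{k\}}(t)=\log(1+t)$ exactly. The appendix of Wang et al. (2022) evaluates $\lim\Psi_{\{k\}}(t)/\log t$ as $1/2$. Our constants use the correct value, $1$.

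**Lemma C.2.** *Let $R=1$, and let all modes have Lévy measure $\nu$. Suppose that $\nu=\nu^{(\beta)}$, or that $\nu$ is the Gamma Lévy measure and $\beta=1$. Then $\rho^\alpha\asymp(\log\alpha)^{-K\beta}$, $\rho_S^\alpha\to d_s(\beta)$ and $B_S^\alpha\to(a/s)^{s\beta}$.*

*Proof.* The first two claims follow from Lemma C.1 and (5), which also give $G_k(x)\sim x^\beta$. In both cases $F_k(y)\sim y^\beta$. So (6), with $u\uparrow a/s$, gives $\liminf B_S^\alpha\ge(a/s)^{s\beta}$.

For the upper bound, fix positive rationals $(u_k)_{k\in S}$ with $\sum u_k>a$. Call a mode-$k$ node *light at size $\alpha$* if its weight is below $e^{-u_kx}$. For $0<\lambda<1$,
$$\int_{w<e^{-u_kx}}w\,\nu(dw)\le e^{-(1-\lambda)u_kx}\int w^\lambda\,\nu(dw).$$
Consider the events on edges of $\mathcal E^{2\alpha}$ whose nodes in $S$ are all light at size $\alpha$. For small $\lambda$, their expected number is at most
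$$C\alpha^{K-(1-\lambda)(K-1)\sum u_k}\le C\alpha^{s-\eta}$$
for some $\eta>0$.

Apply Markov's inequality and Borel–Cantelli along $\alpha=2^j$. A node that is light at a size in $[2^j,2^{j+1}]$ is also light at size $2^j$. Hence, for all large $\alpha$, the projection contains at most $\alpha^s=o(\prod_{k\in S}D_k^\alpha)$ tuples of light nodes. Almost surely this holds for all rational choices of $(u_k)$ at once.

Suppose now that $\limsup B_S^\alpha>(a/s)^{s\beta}$. Along a subsequence there are blocks with $|A_k|/D_k^\alpha\to p_k$ and $\prod p_k>(a/s)^{s\beta}$. The AM–GM inequality gives $\sum p_k^{1/\beta}>a$. Choose rationals $0<u_k<p_k^{1/\beta}$ with $\sum u_k>a$.

By Lemma A.2, only $(u_k^\beta+o(1))D_k^\alpha$ nodes of mode $k$ located in $[0,\alpha]$ are not light. The block therefore contains at least $\prod_{k\in S}\big((p_k-u_k^\beta-o(1))D_k^\alpha\big)$ tuples of light nodes, a contradiction. ∎

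**Proof of Theorem 3.1(i).** The STP is a disjoint union of $R$ independent rank-one processes. So $N_S^\alpha$ and each $D_k^\alpha$ are asymptotically $R$ times their rank-one values. A nonempty block lies in a single component, because $s\ge2$. Both limits now follow from Lemma C.2. The same argument shows that the order is $1$. ∎

**Proof of Theorem 3.1(ii).** In this proof $1\le s\le K-1$, $L=\log\alpha$ and $J=\lceil K\alpha L\rceil$. Write $v^k_{rj}=h(E^k_{rj}/\alpha)$, where the $E^k_{rj}$ are independent standard exponential variables. Then
$$\omega^k_{rj}=h(E^k_{rj}/\alpha)\exp\Big(-\frac1\alpha\sum_{l<j}E^k_{rl}\Big).$$
Call an index $j\le J$ of mode $k$ *regular* if $1/L\le E^k_{rj}\le L$ for all $r$. The following two events have probability tending to one.

- For all $k$, $r$ and $j\le J$, we have $|\sum_{l\le j}E^k_{rl}-j|\le\alpha$. By Kolmogorov's maximal inequality, this fails with probability at most $KRJ/\alpha^2$.
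- Each mode has at most $J/\sqrt L$ irregular indices $j\le J$. This follows from Markov's inequality.

Condition on weights for which both events hold. Each weight sequence has mass at most $e\,\alpha^{-K}$ beyond index $J$. So the expected number of draws that use an index beyond $J$ is at most $\alpha^{o(1)}$. The tuples in $[J]^S$ with an irregular index number $o(J^s)$.

Uniformly over regular indices, $\omega^k_{rj}=\alpha^{-1-j/(\alpha L)+o(1)}$. A tuple of regular indices $i_k=u_k\alpha L$, $k\in S$, is therefore hit by a single draw with a probability $p$ that satisfies
$$np=\alpha^{K-s-\sum u_k+o(1)}.$$
The tuple appears in the projection with probability $1-(1-p)^n$. For fixed $\varepsilon>0$, this tends uniformly to $1$ where $\sum u_k\le K-s-\varepsilon$, and uniformly to $0$ where $\sum u_k\ge K-s+\varepsilon$.

Apply Markov's inequality to the number of absent tuples in the first region, the number of present tuples in the second, and the number of draws beyond $J$. Letting $\varepsilon\downarrow0$, we get, in probability,
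$$\frac{N_S^\alpha}{(\alpha L)^s}\to\operatorname{vol}\Big\{u\in[0,\infty)^s:\sum u_k\le K-s\Big\}=\frac{(K-s)^s}{s!}.$$
The case $s=1$ gives $D_k^\alpha/(\alpha L)\to K-1$, and the claim follows. ∎

**Proof of Theorem 4.1.** Part (i) is contained in Lemma C.2.

*(ii)* Each $\nu_k$ is supported on the axes, and all $m_{kr}=1$. So $\Psi_S$ is the sum of the corresponding functions of the $R$ components. With $j_r=|S\cap P_r|$, Lemma C.1 gives $\Psi_S(e^y)\sim\sum_ry^{j_r}/j_r!$. In particular, $G_k(x)\sim x$. Both rates follow from (5).

*(iii)* Let $\phi(x)=f(e^{x/(K-1)})^{1/(K+1)}$. Then $\phi\ge1$, and $\phi(x)/x^j\to\infty$ for every $j$. For an integer $j\ge1$, the measure $\nu^{(j)}$ has mean $j!$. By Lemma C.1 and (4),
$$\psi_j(x):=\int h(e^xw)\,\nu^{(j)}(dw)=O(x^j)\qquad(x\to\infty).$$
We can therefore choose $c_j>0$ with $c_j\,j!\le2^{-j}$ and $c_j\psi_j\le2^{-j}\phi$ on $[0,\infty)$.

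Give every mode the measure $\nu=\sum_{j\ge1}c_j\nu^{(j)}$. It is carried by $(0,1)$ and has mean at most $1$. So it satisfies (2), and $G_1\le\phi$. By (5), $f(\alpha)\rho^\alpha\ge c\,\phi(x)\to\infty$.

For $y\ge0$, we have $F_1(y)=\sum_jc_jy^j$. For every $J$, the terms of $F_1(3y/4)$ with $j\le J$ are $o(F_1(y))$, and the other terms sum to at most $(3/4)^JF_1(y)$. Hence $F_1(3y/4)=o(F_1(y))$. Both parts of Lemma A.3 now give
$$G_1(x/2)\le F_1(3x/4)+Ce^{-x/4}G_1(x)=o(G_1(x)).$$

For $t\ge1$ and $0<w'\le w\le1$,
$$\min(1,tww')\le\min(1,\sqrt t\,w)\,\min(1,tw').$$
Indeed, if $tw'<1$, use $\min(1,\sqrt t\,w)\ge w$. Otherwise use $tww'\le(\sqrt t\,w)^2$.

Integrate this inequality with $t=e^x$ and apply (4). For $|S|=2$ we obtain
$$\Psi_S(e^{ax})\le\Psi_S(e^x)\le CG_1(x/2)G_1(x)=o(G_1(x)^2).$$
By (5), all pairwise projections are sparse, and hence so are all larger ones.

*(iv)* Here $\int h(tw)\,\nu_k(dw)=\sigma^{-1}\Gamma(1-\sigma)\big((1+t)^\sigma-1\big)$, so $G_k(x)\asymp e^{\sigma x}$. For $\sigma<\lambda<1$, we have $h(z)\le z^\lambda$ and $\int w^\lambda\nu_k(dw)<\infty$. Thus $\Psi_S(t)\le Ct^\lambda$.

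Together with (9), this gives $\log\Psi_S(e^{ax})\sim\sigma ax$. By (5), $\log\rho_S^\alpha\sim-(s-a)\sigma x$ and $\log\rho^\alpha\sim-K\sigma x$. Their ratio tends to $(s-a)/K=(s-1)/(K-1)$. ∎
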